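# Concave cost minimization with ordered weights under matroid and cardinality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $c'x+\sum_{\ell=1}^L f_\ell(a_\ell'x)$ over binary vectors, where the data are integral, each $f_\ell$ is a concave function given by a value oracle, and neither $L$ nor the rank of the weight vectors $a_\ell$ is bounded. We classify the problem by the number $d$ of given orders of the $n$ items that are needed to sort all weight vectors.

For $d=1$ we solve the problem in polynomial time over the bases of any matroid. This follows from a more general theorem. An integer-valued function with diminishing returns can be minimized in polynomial time over the vertices of an integral polytope whose edges join comparable points, given polynomially bounded coordinates and a linear optimization oracle.

For $d=2$ the problem is NP-hard under a single cardinality constraint. Under that constraint, with $d$ fixed and polynomially bounded data, we solve it exactly in time $n^{O(\log^2 n)}$. Assuming the Exponential Time Hypothesis, this last case has no polynomial time algorithm for $d\ge2$.

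## 1 Introduction

Risk aversion and economies of scale lead to concave cost combinatorial optimization problems

$$\text{(CCO)}:\quad \min\Big\{F(x):=c'x+\sum_{\ell=1}^L f_\ell(a_\ell'x)\ :\ x\in X\subseteq\{0,1\}^n\Big\},$$

in which every $f_\ell$ is concave. Yu and Ahmed [22] study a single term under a cardinality constraint, as a building block for formulations of the whole sum. Any fixed number of terms can be minimized in polynomial time over a matroid [11, 18]. With arbitrarily many terms, even a cardinality constraint makes the problem NP-hard. We ask what structure in the weights keeps the whole sum tractable.

Call an instance *$d$-ordered* if there are $d$ linear orders of the items such that every $a_\ell$ is monotone along at least one of them. The vector $c$ is unrestricted. Already for $d=1$ the weight vectors can span $\mathbb R^n$. Here are three examples.

**Robust selection:** Item $i$ costs $c_i+\xi_iw_i$, where $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. An adversary chooses $\xi$ among the permutations of $\omega_1\ge\dots\ge\omega_n\ge0$. With $\Omega(t)=\omega_1+\dots+\omega_t$, the worst-case cost is
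$$c'x+\sum_{j=1}^n(w_j-w_{j+1})\,\Omega(x_1+\dots+x_j).$$
This objective is 1-ordered. The budgeted model of Bertsimas and Sim [3] with an integer budget is the case of binary $\omega$.

**Mean-risk optimization over many periods:** The objective $\mu'x+\sum_\ell\sqrt{\nu_\ell'x}$ is 1-ordered if in every period $\ell$ the variance $\nu_{\ell i}$ is a nondecreasing function of the size of item $i$. This function may change from period to period.

**Compact selection:** The sum of pairwise Manhattan distances among $k$ selected points of $\mathbb R^d$ is $d$-ordered. Each gap between consecutive values of a coordinate contributes its length times $t(k-t)$, where $t$ counts the selected points on one side. This objective arises in processor allocation [2].

Throughout, $c$ and the $a_\ell$ are integral, and the $d$ orders are given. Each $f_\ell:\mathbb Z\to\mathbb Z$ is given by a value oracle and is extended to $\mathbb R$ by linear interpolation. A given integer $U$ bounds all $|c_i|$, all $|a_{\ell i}|$, and $|f_\ell(t)|$ for $|t|\le n\|a_\ell\|_\infty+1$. The data are *polynomially bounded* if $L,U\le n^{O(1)}$. Matroids are given by independence oracles. We write the cardinality constraint as $e'x=k$, where $e$ is the vector of ones. The constraint $e'x\le k$ is handled by trying every size.

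We make three contributions.

1. We solve 1-ordered instances over the bases of any matroid in time polynomial in $n$, $L$ and $\log U$ (Theorem 2.1.6). The underlying result, Theorem 2.1.5, extends submodular minimization from lattices to polytopes whose edges join comparable points.
2. We solve $d$-ordered instances under a cardinality constraint in time $(nLU)^{O(d^2\log^2n)}$ (Theorem 2.2.4).
3. We show that these restrictions are needed already for $d=2$. Under a cardinality constraint the problem is NP-hard. With polynomially bounded data it has no $n^{o(\log n/\log\log n)}$ algorithm, assuming the Exponential Time Hypothesis, or ETH (Theorem 3.3). Over partition matroids it is strongly NP-hard (Proposition 3.1).

The resulting classification is as follows.

| Constraint and data | One order | A fixed number $d\ge2$ of orders |
|---|---|---|
| Cardinality, polynomially bounded data | polynomial | quasi-polynomial, and not polynomial under ETH |
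| Cardinality, data in binary | polynomial | NP-hard |
| Arbitrary matroid | polynomial | strongly NP-hard |

The algorithms are theoretical, and we report no computations.

We end this section with the related literature. Hassin and Tamir [11] treat one concave term over a matroid, and Onn and Rothblum [18] treat weight matrices of fixed rank. See [10] for recent work on tractable convex maximization. The approximation schemes in [8, 13, 15] also assume low rank. Polyhedral work following [22] treats a single term with two distinct weights [23] or with generalized upper bound constraints [19]. Our results put no bound on the rank.

General submodular functions cannot be approximated well under a cardinality constraint [20]. They can be minimized over lattices and under parity or certain congruency constraints [9, 17].

We use several known ideas. Lemma 2.1.1 is a comparative statics argument in the tradition of [4, 21], and for matroids it reflects the L-convexity of the support function [16]. The greedy minorants in Proposition 2.1.4 are those of Edmonds [5], in the form used for products of chains in [1]. Guessing how an optimal set is spread over the intervals of several orders is the basis of the approximation scheme for compact selection in [2].

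## 2 Algorithms for (CCO)

Let $N=\{1,\dots,n\}$ and $1\le k\le n-1$. We identify subsets of $N$ with their incidence vectors. Fix one of the orders, number the items along it, and define the *prefix counts*
$$z_j(x)=x_1+\dots+x_j,\qquad j=1,\dots,n-1.$$
The map $x\mapsto z(x)$ is an affine bijection from the hyperplane $e'x=k$ to $\mathbb R^{n-1}$.

Consider a term that is sorted by this order. Replacing $a_\ell$ by $-a_\ell$ and $f_\ell(t)$ by $f_\ell(-t)$ if necessary, we may assume that $a_\ell$ is nonincreasing. On the hyperplane we then have
$$a_\ell'x=ka_{\ell n}+\sum_{j=1}^{n-1}b_{\ell j}z_j(x),\qquad b_{\ell j}:=a_{\ell j}-a_{\ell,j+1}\ge0. \tag{1}$$

### 2.1 One Order: Matroid Constraints

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $e^j$ for the $j$-th unit vector. A function $G$ on the box $\{0,\dots,K\}^m$ has *diminishing returns* if $G(z+e^j)-G(z)$ is nonincreasing in $z$ for every $j$. Such a function is submodular, that is,
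$$G(y)+G(z)\ge G(y\vee z)+G(y\wedge z).$$
We use the standard fact that a rational submodular function on the box can be minimized in time polynomial in $m$, $K$ and the encoding length of its values. This holds because the box is isomorphic to a lattice family of sets on $mK$ elements [9].

By (1), a 1-ordered objective has diminishing returns in the prefix counts. Under a cardinality constraint the feasible count vectors are closed under $\vee$ and $\wedge$, so submodular minimization applies directly. For matroids this closure fails. In the partition matroid with blocks $\{1,3\}$ and $\{2,4\}$, the maximum of the count vectors of the bases $\{1,4\}$ and $\{2,3\}$ is the count vector of the dependent set $\{1,3\}$.

A weaker property survives. Say that a polytope $Q\subseteq\mathbb R^m$ has *comparable edges* if the endpoints $v,w$ of every edge satisfy $v\le w$ or $w\le v$. Until Theorem 2.1.5, $Q$ is such a polytope and $h(s)=\max\{s'v:v\in Q\}$.

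**Lemma 2.1.1.** *For all $s\in\mathbb R^m$ and $\alpha,\beta\in\mathbb R^m_+$,*
$$h(s+\alpha+\beta)+h(s)\ge h(s+\alpha)+h(s+\beta).$$

*Proof.* We first claim that if a vertex $v$ maximizes $s$, then some vertex $w\ge v$ maximizes $s+\alpha$. Let $t\in[0,1]$ be the largest value for which some vertex $u\ge v$ maximizes $s+t\alpha$, and suppose that $t<1$.

Within the optimal face for $s+t\alpha$, walk from $u$ along edges that strictly increase the objective $\alpha$, until a maximizer $\bar u$ of $\alpha$ on that face is reached. Each edge has comparable endpoints and $\alpha\ge0$, so each step goes upward. Thus $\bar u\ge v$. The vertex $\bar u$ stays optimal for slightly larger $t$, which is a contradiction.

Now for each $t\in[0,1]$ choose a vertex $v_t$ maximizing $s+t\beta$ and a vertex $w_t\ge v_t$ maximizing $s+\alpha+t\beta$. Since $h$ is piecewise linear,
$$h(s+\beta)-h(s)=\int_0^1\beta'v_t\,dt\le\int_0^1\beta'w_t\,dt=h(s+\alpha+\beta)-h(s+\alpha).\qquad\square$$

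The next lemma takes the place of closure under $\vee$ and $\wedge$. Two points can always be uncrossed if we allow the result to overshoot.

**Lemma 2.1.2.** *For all $v,w\in Q$ there are $y,\bar y\in Q$ with $y+\bar y=v+w$ and $y\ge v\vee w$.*

*Proof.* The polytope $D=Q\cap(v+w-Q)$ contains $v$. Suppose that it contains no $y\ge v\vee w$. Then separation gives $\gamma\ge0$ with $\max_{y\in D}\gamma'y<\gamma'(v\vee w)$. Dualizing the equation $y+\bar y=v+w$, we obtain
$$\max_{y\in D}\gamma'y=\min_s\ \{h(s+\gamma)+h(s)-s'(v+w)\}.$$
Write $\gamma=\alpha+\beta$, where $\alpha$ is supported on $\{j:v_j\ge w_j\}$ and $\beta$ on the other coordinates. By Lemma 2.1.1, for every $s$,
$$h(s+\gamma)+h(s)\ge(s+\alpha)'v+(s+\beta)'w=s'(v+w)+\gamma'(v\vee w).$$
This contradicts the choice of $\gamma$. □

From now on the vertex set $\mathcal V$ of $Q$ lies in $\{0,\dots,K\}^m$, and an oracle returns an optimal vertex for any linear objective.

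**Proposition 2.1.3.** *Let $\phi(z)=\sum_j\phi_j(z_j)$, where each $\phi_j:\{0,\dots,K\}\to\mathbb Q$ is concave and given by a table. Then $\phi$ can be minimized over $\mathcal V$ in polynomial time.*

*Proof.* Write $\phi_j(t)=\min_{1\le r\le K}(\pi_{jr}+s_{jr}t)$, where the $r$-th line interpolates $\phi_j$ at $r-1$ and $r$. The slopes $s_{jr}$ are nonincreasing in $r$. For $r\in\{1,\dots,K\}^m$ put $s(r)=(s_{1r_1},\dots,s_{mr_m})$. Exchanging the two minimizations gives
$$\min_{v\in\mathcal V}\phi(v)=\min_r\Big\{\sum_j\pi_{jr_j}-h(-s(r))\Big\}. \tag{2}$$
By Lemma 2.1.1, $h$ is supermodular on $\mathbb R^m$. The map $r\mapsto-s(r)$ preserves $\vee$ and $\wedge$. Hence the function in braces is submodular, and each evaluation takes one oracle call. Minimize it, and return a vertex that minimizes $s(r)'v$ for the optimal $r$. □

The following min-max relation reduces the general case to the separable one.

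**Proposition 2.1.4.** *If $G$ has diminishing returns on $\{0,\dots,K\}^m$, then*
$$\min_{v\in\mathcal V}G(v)=\max_\phi\ \min_{v\in\mathcal V}\phi(v), \tag{3}$$
*where $\phi$ ranges over the separable concave functions with $\phi(0)=G(0)$ and $\phi\le G$ on the box.*

*Proof.* The inequality $\ge$ is clear. For the converse, take a maximal chain $0=z^0<z^1<\dots<z^{mK}$ in the box. Let $\rho_{jr}$ be the increment of $G$ at the step that raises coordinate $j$ from $r-1$ to $r$, and put
$$\phi_\rho(z)=G(0)+\sum_j\sum_{r\le z_j}\rho_{jr}. \tag{4}$$
This function agrees with $G$ on the chain, and diminishing returns makes it concave.

To see that $\phi_\rho\le G$, telescope $G(z)-G(0)$ along the points $z\wedge z^t$. The step $(j,r)$ contributes at least $\rho_{jr}$ if $r\le z_j$, and it contributes zero otherwise.

Let $\Phi$ be the finite set of these functions, each extended to $[0,K]^m$ by linear interpolation in every coordinate. By the minimax theorem,
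$$\tau:=\max_{\phi\in\operatorname{conv}\Phi}\ \min_{v\in\mathcal V}\phi(v)=\min_p\ \max_{\phi\in\Phi}\sum_vp_v\phi(v),$$
where $p$ ranges over the probability distributions on $\mathcal V$. Among the optimal $p$, choose one that maximizes $\sum_vp_v(e'v)^2$. We claim that its support is a chain.

Suppose that $v$ and $w$ are incomparable points of the support, and take $y,\bar y$ from Lemma 2.1.2. Remove mass $\min\{p_v,p_w\}$ from each of $v,w$ and put it on each of $y,\bar y$. In every coordinate the two values keep their sum and do not move closer together. Hence the expectation of no $\phi\in\Phi$ increases. The expectation of $(e'z)^2$ strictly increases, because $e'y>\max\{e'v,e'w\}$.

Now replace $y$ and $\bar y$ by convex combinations of vertices that represent them. By Jensen's inequality both conclusions still hold, which contradicts the choice of $p$.

Extend the support of $p$ to a maximal chain, and let $\phi\in\Phi$ belong to that chain. Then
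$$\min_{v\in\mathcal V}G(v)\le\sum_vp_vG(v)=\sum_vp_v\phi(v)\le\tau.$$
Every member of $\operatorname{conv}\Phi$ is admissible in (3), so the proof is complete. □

**Theorem 2.1.5.** *Let $Q$ be a polytope with comparable edges and vertices in $\{0,\dots,K\}^m$, given by a linear optimization oracle. Let $G:\{0,\dots,K\}^m\to\mathbb Z$ have diminishing returns and be given by a value oracle, with a known bound $|G|\le\bar G$. Then $G$ can be minimized over the vertices of $Q$ in time polynomial in $m$, $K$ and $\log\bar G$.*

*Proof.* Treat the numbers $\rho_{jr}$ in (4) as variables. By Proposition 2.1.4, the minimum of $G$ equals the value of the linear program
$$\begin{aligned}\max\ \ &\tau\\ \text{s.t.}\ \ &\rho_{j1}\ge\dots\ge\rho_{jK}&&\forall j,\\ &\phi_\rho(z)\le G(z)&&\forall z\in\{0,\dots,K\}^m,\\ &\tau\le\phi_\rho(v)&&\forall v\in\mathcal V.\end{aligned}$$
We check the first family of constraints directly. We separate the second by minimizing the submodular function $G-\phi_\rho$. Once the first family holds, Proposition 2.1.3 separates the third. All constraints have polynomial encoding length, so the ellipsoid method [9] finds the optimal value in polynomial time.

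To obtain a minimizer, apply this procedure to
$$(K+1)^mG(z)+\sum_j(K+1)^{j-1}z_j.$$
This function also has diminishing returns, and its minimizer minimizes $G$. Its minimum value modulo $(K+1)^m$, written in base $K+1$, lists the coordinates of that minimizer. □

**Theorem 2.1.6.** *Let $X$ be the set of bases of a matroid. Every 1-ordered instance of (CCO) can be solved in time polynomial in $n$, $L$ and $\log U$. For such instances, the separation problem for*
$$\operatorname{conv}\{(w,x)\in\mathbb R^L\times X:\ w_\ell\ge f_\ell(a_\ell'x)\ \ \forall\ell\}$$
*is also solvable in polynomial time.*

*Proof.* Let $k$ be the rank and let $Q=z(\operatorname{conv}X)$. Every edge of $\operatorname{conv}X$ is parallel to some $e^i-e^j$ with $i<j$ [7]. The map $z$ sends this vector to the incidence vector of $\{i,\dots,j-1\}$. So $Q$ has comparable edges, and the greedy algorithm is a linear optimization oracle for it.

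Formula (1) defines $F$ as a function of $z$ on all of $\{0,\dots,k\}^{n-1}$, with $c'x$ affine in $z$. Raising $z_j$ by one changes term $\ell$ by $f_\ell(t+b_{\ell j})-f_\ell(t)$, where $t$ is nondecreasing in $z$. By concavity, this function of $z$ has diminishing returns, and Theorem 2.1.5 applies.

A rational linear objective over the displayed polyhedron is unbounded below if some $w_\ell$ has a negative coefficient. Otherwise, after scaling, it is a 1-ordered instance. The equivalence of optimization and separation [9] gives the second claim. □

**Remark 2.1.7.** Submodularity alone does not suffice in Theorem 2.1.5. The separable function $\sum_j(z_{2j}\bmod2)$ is submodular. Minimizing it over the bases of a matroid decides matroid parity, which needs exponentially many oracle calls [14].

**Remark 2.1.8.** Real-valued objectives, such as sums of square roots, can be handled to any precision. Round $2^bG$ to the nearest integer and subtract $(e'z)^2$. Rounding changes each second difference by at most 2, and the subtraction lowers it by 2. The result therefore has diminishing returns, and its minimizer is optimal for $G$ within $2^{-b}(m^2K^2+1)$.

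### 2.2 Several Orders: Cardinality Constraint

In this subsection $X=\{x\in\{0,1\}^n:e'x=k\}$ and the instance is $d$-ordered. Fix an optimal solution $x^*$, with support $S^*$ and value $F^*$. Call an affine function $\Lambda$ a *$V$-majorant* if
$$\Lambda\ge F\ \text{ on }\operatorname{conv}X\qquad\text{and}\qquad\Lambda(x^*)\le F^*+V.$$
A minimizer $x^0$ of $\Lambda$ over $X$ is found by sorting, and it satisfies
$$F^*\le F(x^0)\le\Lambda(x^0)\le\Lambda(x^*)\le F^*+V. \tag{5}$$

We will pass from $V$ to $V/2$ by guessing the prefix counts of $x^*$ and linearizing each term at the guess. The first lemma shows that a short guess has errors much smaller than the distance through which the counts can be moved cheaply, in either direction.

**Lemma 2.2.1.** *Fix one order and an integer $\Gamma\ge2$. From the gradient of a $V$-majorant $\Lambda$ we can list, in time $n^{O(\Gamma\log n)}$, a family of vectors $\hat z\in\{0,\dots,k\}^{n-1}$ with the following property. For some listed $\hat z$ there are $x^+,x^-\in X$ such that $\Lambda(x^\pm)\le F^*+9V$ and, for all $j$,*
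$$z_j(x^+)-z_j(x^*)\ge\Gamma|\hat z_j-z_j(x^*)|,\qquad z_j(x^*)-z_j(x^-)\ge\Gamma|\hat z_j-z_j(x^*)|. \tag{6}$$

*Proof.* Let $\lambda$ be the gradient, $\theta$ its $k$-th smallest entry, and $S^0$ the support of $x^0$. Put $\delta_i=|\lambda_i-\theta|$ and $W=S^*\triangle S^0$. By (5),
$$\delta(W)=\Lambda(x^*)-\Lambda(x^0)\le V.$$

A *scale* is a number $s\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Let $\tau_s$ be the $s$-th largest value of $\delta$ on $W$, with $\tau_s=0$ if $|W|<s$. For $s\ge2$, the values of ranks $s/2+1,\dots,s$ sum to at least $s\tau_s/2$. Therefore
$$\sum_ss\tau_s\le2V. \tag{7}$$
Let $C_s=\{i\in N:\delta_i\le\tau_s\}$. Outside $C_s$, the sets $S^*$ and $S^0$ differ in fewer than $s$ items.

Let $H_j=\{1,\dots,j\}$. Call a scale $s$ *rich for $j$* if each of the four sets
$$P\cap C_s\cap S^*,\qquad(P\cap C_s)\setminus S^*,\qquad P\in\{H_j,\ N\setminus H_j\}, \tag{8}$$
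has at least $s$ items. The largest scale is never rich. Let $s_j$ be the smallest scale that is not rich for $j$.

*The points $x^\pm$.* For every scale $s$, take the first $s$ and the last $s$ items of each of $C_s\cap S^*$ and $C_s\setminus S^*$. If one of these sets has fewer than $s$ items, take all of it. Let $Z$ be the set of all items taken. By (7), $\delta(Z)\le8V$.

Let $x^+$ and $x^-$ agree with $x^*$ outside $Z$. Within $Z$, let $x^+$ select the first $|Z\cap S^*|$ items, and let $x^-$ select the last $|Z\cap S^*|$ items. Then
$$\Lambda(x^\pm)\le\Lambda(x^*)+\delta(Z)\le F^*+9V.$$
Moreover,
$$z_j(x^+)-z_j(x^*)=\min\{|(Z\cap H_j)\setminus S^*|,\ |(Z\cap S^*)\setminus H_j|\}\ge\lfloor s_j/2\rfloor. \tag{9}$$
The inequality is trivial for $s_j=1$. Otherwise it holds because $s_j/2$ is rich for $j$. Symmetrically, $z_j(x^*)-z_j(x^-)\ge\lfloor s_j/2\rfloor$.

*The estimate $\hat z$.* For every scale $s$, put $q_s=\lfloor s/(2\Gamma)\rfloor+1$ and record the following data. A blank is recorded for an item that does not exist.

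1. The value $\tau_s$, which is zero or one of the $\delta_i$. It determines $C_s$.
2. The $s$-th item from the front and the $s$-th item from the back of each of $C_s\cap S^*$ and $C_s\setminus S^*$. These determine, for every $j$, which of the sets (8) have fewer than $s$ items.
3. For $D\in\{S^0\setminus C_s,\ S^0\cup C_s\}$ and $E\in\{S^*\setminus D,\ D\setminus S^*\}$, the items of $E$ whose rank from the front is a multiple of $q_s$ and at most $2s$. We record the corresponding list from the back as well.

Since $2s/q_s\le4\Gamma$, the record has $O(\Gamma\log n)$ entries, each with at most $n+1$ possible values.

From the record we can find, for each $j$, the scale $s=s_j$ and one of the sets (8) with fewer than $s$ items. If that set is $P\cap C_s\cap S^*$, let $D=S^0\setminus C_s$. Otherwise let $D=S^0\cup C_s$. In both cases
$$|P\cap(S^*\triangle D)|<2s.$$
For either choice of $E$, the set $P\cap E$ is an initial or final segment of $E$. So the lists in item 3 give $|P\cap E|$ rounded down to a multiple of $q_s$. The identity
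$$|P\cap S^*|=|P\cap D|+|P\cap(S^*\setminus D)|-|P\cap(D\setminus S^*)|$$
then gives $|P\cap S^*|$, and hence $z_j(x^*)$, with error at most $q_s-1$.

Let $\hat z_j$ be this estimate, truncated to $[0,k]$. As $\Gamma(q_s-1)\le\lfloor s/2\rfloor$, the bound (9) and its symmetric version imply (6). To produce the list, we enumerate all possible records and discard those that cannot be decoded. □

**Lemma 2.2.2.** *Let $f:\mathbb Z\to\mathbb Z$ be concave and extended by interpolation, and let $\Gamma\ge2$. Let $t,\hat t,t^-,t^+$ be integers with $t^-\le t-\Gamma\Delta$ and $t^+\ge t+\Gamma\Delta$, where $\Delta=|\hat t-t|$. Let $T$ be the affine function that agrees with $f$ at $\hat t$ and $\hat t+1$. Then $T\ge f$ and*
$$T(t)-f(t)\le\frac2{\Gamma-1}\left[f\Big(\frac{t^++t^-}2\Big)-\frac{f(t^+)+f(t^-)}2\right].$$

*Proof.* Concavity gives $T\ge f$ and shows that the bracket is nonnegative. This settles the case $\Delta=0$, so assume $\Delta>0$.

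Let $\kappa_u=2f(u)-f(u-1)-f(u+1)\ge0$ be the drop in slope at the integer $u$, and let $\kappa=\sum_{|u-t|\le\Delta}\kappa_u$. Between $t$ and $\hat t$, the slopes of $T$ and $f$ differ by at most $\kappa$. Hence $T(t)-f(t)\le\kappa\Delta$.

On $[t^-,t^+]$, the function $f$ differs from $-\frac12\sum_{t^-<u<t^+}\kappa_u|\cdot-u|$ by an affine function. So the bracket equals
$$\frac12\sum_{t^-<u<t^+}\kappa_u\min\{u-t^-,\ t^+-u\}\ \ge\ \frac12(\Gamma-1)\kappa\Delta.\qquad\square$$

**Proposition 2.2.3.** *From the gradient of a $V$-majorant we can list $n^{O(d^2\log n)}$ affine functions, one of which is a $V/2$-majorant. This takes $L\,n^{O(d^2\log n)}$ arithmetic operations and oracle calls.*

*Proof.* Put $\Gamma=36d+1$, and assign each term to one order that sorts it. For each order, choose a vector $\hat z$ from the list of Lemma 2.2.1. Substituting $\hat z$ into (1) gives an estimate $\hat t_\ell$ of $t_\ell=a_\ell'x^*$. Let $T_\ell$ agree with $f_\ell$ at $\hat t_\ell$ and $\hat t_\ell+1$. For every combination of choices, output
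$$\hat\Lambda(x)=c'x+\sum_\ell T_\ell(a_\ell'x).$$
Every such function satisfies $\hat\Lambda\ge F$.

Consider the combination in which every $\hat z$ satisfies (6). Fix one order, with its points $x^\pm$, and let $\bar x=(x^++x^-)/2$. Since $F(\bar x)\le\Lambda(\bar x)\le F^*+9V$ and $F(x^\pm)\ge F^*$, we have
$$\sum_{\ell=1}^L\left[f_\ell(a_\ell'\bar x)-\frac{f_\ell(a_\ell'x^+)+f_\ell(a_\ell'x^-)}2\right]\le9V. \tag{10}$$
Every summand is nonnegative.

For a term assigned to this order, (1) and (6) show that Lemma 2.2.2 applies with $t^\pm=a_\ell'x^\pm$. By (10), the errors $T_\ell(t_\ell)-f_\ell(t_\ell)$ of these terms sum to at most $18V/(\Gamma-1)=V/(2d)$. Adding over the $d$ orders gives $\hat\Lambda(x^*)\le F^*+V/2$. □

**Theorem 2.2.4.** *Consider a $d$-ordered instance of (CCO) under the constraint $e'x=k$, and let $0<\epsilon<1$. With $L(2/\epsilon)^{O(d^2\log^2n)}$ arithmetic operations and oracle calls, we can find $x\in X$ such that*
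$$F(x)-F^*\le\epsilon\Big(\max_{y\in\operatorname{conv}X}F(y)-F^*\Big).$$
*In particular, the instance can be solved exactly in time $(nLU)^{O(d^2\log^2n)}$.*

*Proof.* Let $V_0=\max_{\operatorname{conv}X}F-F^*$. The constant function $F^*+V_0$ is a $V_0$-majorant. Its gradient is zero, so we can start without knowing its value.

Apply Proposition 2.2.3 recursively to depth $\lceil\log_2(1/\epsilon)\rceil$. Some leaf is an $\epsilon V_0$-majorant. Minimize the affine function at every leaf over $X$, and return the minimizer with the least value of $F$. The guarantee follows from (5).

Finally, $V_0\le2(n+L)U$ and $F$ is integral on $X$. So the choice $\epsilon=1/(4(n+L)U)$ gives an optimal solution. □

## 3 Hardness Results

We reduce from Max-Cut on multigraphs. This problem is NP-hard [6]. Under ETH it has no $2^{o(\nu)}$ algorithm on instances with $\nu$ vertices and $O(\nu)$ edges, by sparsification [12] and the standard linear-size reduction from 3-SAT.

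We first show that Theorem 2.2.4 cannot be expected to extend to matroids.

**Proposition 3.1.** *The 2-ordered case of (CCO) is strongly NP-hard over the bases of partition matroids.*

*Proof.* For every vertex and every edge $i$ of the graph, create a block $\{i,\bar i\}$ from which exactly one item is chosen. Both orders list the blocks consecutively. The first order always puts $i$ before $\bar i$. The second order does so in the vertex blocks and reverses the edge blocks.

Up to a constant, the count of a prefix that ends inside a block is $x_i$ if $i$ comes first, and $-x_i$ otherwise. Let $g=\{u,v\}$ be an edge. Up to constants, $x_u+x_g$ is a sum of two prefix counts of the first order, and $x_v-x_g$ is a sum of two prefix counts of the second. Hence
$$-\sum_{g=\{u,v\}}\big(|x_u+x_g-1|+|x_v-x_g|\big)$$
is a 2-ordered objective with polynomially bounded data. With the best choice of $x_g$, edge $g$ contributes $-2$ if $x_u\ne x_v$, and $-1$ otherwise. □

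Under a cardinality constraint there are no blocks, so the objective itself must create independent binary choices. We use the variables $\sigma_i=2x_i-1$ and give each item a sign $\varepsilon_i\in\{\pm1\}$. Define the partial sums
$$u(j)=\sum_{i\le j}\sigma_i,\qquad v(j)=\sum_{i\le j}\varepsilon_i\sigma_i.$$

A nonnegative combination of the $u(j)$ has nonincreasing coefficients along the natural order. A nonnegative combination of the $v(j)$ has nonincreasing coefficients along a second order, which lists the positive items by increasing index and then the negative items by decreasing index. Call both kinds of combination *admissible*. Maximizing a nonnegative weighted sum of absolute values of admissible forms is then a 2-ordered instance of (CCO).

A *gadget of mass $M$* consists of five consecutive groups of items, with sizes $M(1,2,4,1,2)$ and signs $(+,-,-,+,-)$. Let $y_t$ be the sum of $\sigma$ over group $t$. Then $y\in MY$, where
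$$Y=[-1,1]\times[-2,2]\times[-4,4]\times[-1,1]\times[-2,2].$$
Let $p,q$ be the values of $u,v$ just before the gadget, and let $u_t,v_t$ be their values after group $t$. The *reward* of the gadget is
$$\psi(y,p,q)=10^6|u_2|+10^4|2v_1+v_3|+10^2|295q+4v_2+v_5|+|(10^6-1)p+u_3|.$$
All four forms are admissible.

The two *states* of the gadget are $y=\pm My^*$, where $y^*=(1,2,-4,-1,2)$. In the state $My^*$, with $p=q=0$,
$$(u_1,\dots,u_5)=M(1,3,-1,-2,0),\qquad(v_1,\dots,v_5)=M(1,-1,3,2,0). \tag{11}$$
Thus a gadget in either state contributes nothing to later partial sums. Let $\psi^*=\psi(y^*,0,0)$, and let $\operatorname{dist}(y)$ be the $\ell_1$ distance from $y$ to the nearer state.

**Lemma 3.2.** *There are absolute constants $0<\eta<1\le C$ with the following property. If $y\in MY$ and $|p|+|q|\le\eta M$, then for all $\bar p,\bar q$,*
$$\psi(y,p+\bar p,q+\bar q)\le M\psi^*-\eta\operatorname{dist}(y)+C(|\bar p|+|\bar q|).$$

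*Proof.* The proof is in the Appendix. □

**Theorem 3.3.** *The 2-ordered case of (CCO) under the constraint $e'x=n/2$ is NP-hard. Assuming ETH, it cannot be solved in time $n^{o(\log n/\log\log n)}$, even when the data are polynomially bounded.*

*Proof.* Take a Max-Cut instance with $\nu$ vertices and edge multiset $\mathcal E$. Let $R\ge1$ be an integer parameter and $B=\lceil\nu/R\rceil$. Add isolated vertices so that there are exactly $BR$.

*Construction.* Create one gadget for each vertex, and place the gadgets consecutively in $B$ batches of $R$. Within each batch the masses are $1,\beta,\dots,\beta^{R-1}$, in this order, where $\beta=\lceil40/\eta\rceil$. Put
$$\bar M=\beta^{R-1},\qquad\gamma=\lceil8CR/\eta\rceil,\qquad w_b=\lceil4\bar M|\mathcal E|/\eta\rceil\,\gamma^{B-b}.$$

We maximize the sum of two parts. The first part is the total reward of the gadgets, where the rewards in batch $b$ are multiplied by $w_b$. The second part has, for every edge between gadgets $i$ and $j$ of masses $M_i$ and $M_j$, the term
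$$\Big|\frac{\bar M}{M_i}v_1^{(i)}+\frac{\bar M}{M_j}v_2^{(j)}\Big|.$$
All forms are admissible and integral.

Suppose that every gadget $i$ is in a state $s_iM_iy^*$, with $s_i=\pm1$. By (11) we have $\sum_i\sigma_i=0$, so the cardinality constraint holds. Each edge term equals $\bar M|s_i-s_j|$. The objective is therefore
$$A+2\bar M\operatorname{cut}(s), \tag{12}$$
where $A$ is the weighted sum of the numbers $M_i\psi^*$.

*No other solution is better.* Take any $\sigma$, and let $s$ describe the nearest states. Let $D_b$ be the sum of $\operatorname{dist}(y)$ over batch $b$, and let $D=\sum_bD_b$.

Consider a gadget of mass $M$ in batch $b$. The earlier gadgets of its own batch contain at most $10M/(\beta-1)$ items. Their contribution $(p,q)$ to the partial sums therefore satisfies $|p|+|q|\le\eta M$. By (11), the contribution $(\bar p,\bar q)$ of the earlier batches satisfies
$$|\bar p|+|\bar q|\le2\sum_{b'<b}D_{b'}.$$
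By Lemma 3.2, the first part of the objective is at most
$$A+\sum_bD_b\Big(-\eta w_b+2CR\sum_{b'>b}w_{b'}\Big)\ \le\ A-\frac\eta2\sum_bw_bD_b\ \le\ A-2\bar M|\mathcal E|D.$$
Here we used $\sum_{b'>b}w_{b'}\le w_b/(\gamma-1)\le\eta w_b/(4CR)$.

Each $v_t^{(i)}$ differs by at most $D$ from its value in the configuration $s$. So the second part is at most $2\bar M\operatorname{cut}(s)+2\bar M|\mathcal E|D$. The total is at most (12). Hence the optimal value determines the size of a maximum cut.

*Choice of $R$.* For $R=1$ we have $n=10\nu$, and all numbers have polynomially many bits. This proves NP-hardness.

Now let $|\mathcal E|=O(\nu)$ and $R=\lceil\sqrt{\nu\log\nu}\,\rceil$. Then $n=2^{\Theta(R)}$, $L=O(\nu)$ and
$$\log U=O(R+B\log R)=O(R).$$
So the data are polynomially bounded. Since $\log^2n/\log\log n=\Theta(\nu)$, an algorithm with running time $n^{o(\log n/\log\log n)}$ would solve Max-Cut in time $2^{o(\nu)}$. □

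For fixed $d\ge2$ and polynomially bounded data, Theorems 2.2.4 and 3.3 leave the best exponent of $n$ between the orders $\log n/\log\log n$ and $\log^2n$, assuming ETH.

## Appendix: Proof of Lemma 3.2

By homogeneity we may take $M=1$. For $p=q=0$, the four absolute values in $\psi$ are
$$|y_1+y_2|,\qquad|3y_1-y_2-y_3|,\qquad|5y_1-5y_2-y_3+y_4-y_5|,\qquad|y_1+y_2+y_3|.$$
At a vertex of $Y$ they are integers below 100, so a maximizing vertex maximizes them lexicographically. Up to a global sign, this determines the vertex:

- The first value forces $(y_1,y_2)=(1,2)$.
- The second is then $|1-y_3|$, which forces $y_3=-4$.
- The third is then $|-1+y_4-y_5|$, which forces $(y_4,y_5)=(-1,2)$.

Thus $\pm y^*$ are the only maximizing vertices. The maximizers of a convex function on a polytope form a union of faces, and $y^*$ is not adjacent to $-y^*$. So $\pm y^*$ are the only maximizers of $\psi(\cdot,0,0)$ on $Y$.

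At $(y^*,0,0)$ the four forms take the nonzero values $3,5,-4,-1$. Choose $r>0$ so that they keep their signs whenever $\|y-y^*\|_1\le r$ and $|p|+|q|\le r$. In this neighborhood $\psi$ is linear. Its coefficient of $p$ is $10^6-10^6=0$, and its coefficient of $q$ is $3\cdot10^4-300\cdot10^2=0$. So $\psi$ does not depend on $p$ or $q$ there. By symmetry, the same holds near $(-y^*,0,0)$.

Linearity near the two strict maximizers, together with compactness away from them, gives a constant $\eta_0>0$ such that
$$\psi(y,0,0)\le\psi^*-\eta_0\operatorname{dist}(y)\qquad\forall y\in Y.$$
Let $C\ge1$ be a Lipschitz constant of $\psi$ in $(p,q)$ for the $\ell_1$ norm, and put
$$\eta=\min\Big\{\frac12,\ r,\ \frac{\eta_0}2,\ \frac{\eta_0r}{2C}\Big\}.$$

Suppose that $|p|+|q|\le\eta$. If $\operatorname{dist}(y)\le r$, then $\psi(y,p,q)=\psi(y,0,0)$. Otherwise
$$\psi(y,p,q)\le\psi(y,0,0)+\frac{\eta_0r}2\le\psi^*-\frac{\eta_0}2\operatorname{dist}(y).$$
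In both cases $\psi(y,p,q)\le\psi^*-\eta\operatorname{dist}(y)$. Adding $(\bar p,\bar q)$ to $(p,q)$ increases $\psi$ by at most $C(|\bar p|+|\bar q|)$. □
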